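\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[numbers,sort&compress,comma]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\def\Ds{{\cal D}}
\def\Itm{{\cal I}}
\def\M{{\cal M}}
\def\R{{\cal R}}
\def\TFI{\mathsf{TFI}}
\def\Cov{\mathsf{Cov}}
\def\cl{\mathsf{cl}}
\def\eps{\varepsilon}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Finding the True Frequent Itemsets from a Sample\\ Logarithmic in the Size of the Positive Border}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The True Frequent Itemsets (TFIs) of an unknown distribution on transactions are
the itemsets that a random transaction contains with probability at least
$\theta$. We ask how many samples are needed to report every itemset of true
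frequency at least $\theta+\eps$ and none of true frequency below $\theta$. The
known answers rest on uniform convergence and can be linear in the number $n$ of
items, even when the TFIs are just the subsets of one itemset. We show that what
matters is the \emph{logarithm of the number $p$ of maximal TFIs} at the
threshold $\theta+\eps/2$, or more generally of the size of an approximate cover
of the TFIs. We give an algorithm that controls the probability of any false
positive under every distribution, does not know $p$, and succeeds with
\[
O\left(\frac{\log n\,\log p\,\log(1/\eps)}{\eps}+\frac{\log(np)}{\eps^2}\right)
\]
samples. In terms of the cover size this is optimal, apart from the factor
$\log(1/\eps)$. In contrast, mining at a frequency threshold, even one chosen with
knowledge of the distribution, needs $\Omega(n/\eps)$ samples already for $p=1$.
We also prove a converse for each individual distribution: if any method with the
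same control of false positives finds its TFIs from few samples, then they have a
small cover.
\end{abstract}

{\bf Keywords:} Frequent itemsets, Positive border, False positives, Sample
complexity, Distribution-free methods.

\section{Introduction}\label{sec:intro}

Frequent itemset mining asks for the sets of items that occur together in at least
a fraction $\theta$ of the transactions of a dataset~\citep{AgrawalIS93}. The
dataset is usually a sample: the customers of one month, or the people who
answered a survey. What the analyst wants to know is which itemsets are frequent
in the population. \citet{RiondatoV14} formalized this by taking the transactions
to be independent samples from an unknown distribution $\pi$. They called an
itemset a \emph{True Frequent Itemset} (TFI) if a sample from $\pi$ contains it
with probability at least $\theta$. They asked for as many TFIs as possible,
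subject to a bound $\delta$ on the probability of reporting even one itemset that
is not a TFI, a \emph{false positive}.

No finite sample can resolve frequencies that are arbitrarily close to $\theta$.
The quantitative question is therefore: \emph{how many transactions are needed to
report all itemsets of true frequency at least $\theta+\eps$, with no false
positive?} With $n$ items, $O(n/\eps^2)$ transactions always suffice, because the
VC-dimension is at most $n$. This cannot be improved in the worst case, but the
standard hard instances have exponentially many \emph{maximal} TFIs, so their
answer could not even be listed. An analyst can only use an answer with a moderate
number $p$ of maximal itemsets. These form the \emph{positive border}. They may be
long, and then the TFIs themselves are exponentially many.

It is not evident that a small positive border helps much. Consider a survey with
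two large groups of items, $Y$ and $Z$. The whole of $Y$ is barely frequent, and
its small subsets are frequent by a comfortable margin. Each item of $Z$ is barely
infrequent, and the large subsets of $Z$ are infrequent by a comfortable margin.
Here $p=1$. Yet a small sample may well contain a comfortably frequent subset of
$Y$ and a comfortably infrequent subset of $Z$ that occur in \emph{exactly the
same transactions}. No frequency threshold separates the two, however sharp the
deviation bound used to choose it. We make this example precise in
Sect.~\ref{sec:thresholds}.

There is a na\"ive way to exploit a small border. An itemset that lies in none of
$p$ given itemsets has a subset of at most $p$ items with the same property. It is
thus enough to estimate the itemsets of size at most $p$, which takes
$O(p\log n/\eps^2)$ samples. This gains nothing once $p$ reaches $n$. We show that
the correct dependence on $p$ is logarithmic.

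\subsection{Our contributions.}
Let $p$ be the least number of itemsets of true frequency at least $\theta+\eps/3$
whose subsets include all itemsets of true frequency at least $\theta+2\eps/3$.
This \emph{cover number} is at most the number of maximal TFIs at any one
threshold between the two, for instance at $\theta+\eps/2$.
\begin{itemize}
\item We give an algorithm that bounds the probability of a false positive by
$\delta$ for \emph{every} $\pi$. Without knowing $p$, it reports all itemsets of
true frequency at least $\theta+\eps$, with probability at least $1-\delta$, from
\[
O\left(\frac{\ln(2n)\ln(2p)\ln(e/\eps)}{\eps}+\frac{\ln(2np/\delta)}{\eps^2}\right)
\]
transactions (Thm.~\ref{thm:main}). Nothing is assumed about the length of the
transactions, about independence of the items, or about gaps between frequencies.
The second term is what a union bound would charge for checking the items and the
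$p$ covering itemsets if these were \emph{known in advance}. For fixed $\eps$ and
$\delta$ and a border of polynomial size, the sample size drops from $O(n)$ to
$O(\log^2n)$.
\item We prove that both terms are necessary, apart from the factor $\ln(e/\eps)$
(Thm.~\ref{thm:lower}). In particular, for every fixed small $\eps$ the optimal
sample size is of order $\log n\cdot\log p$, and as $\eps\to0$ it is of order
$\log(np)/\eps^2$.
\item We prove that every frequency threshold needs $\Omega(n/\eps)$ transactions
on an instance with $p=1$ (Thm.~\ref{thm:threshold}). The exponential improvement
is therefore out of reach for any sharpening of the thresholds obtained from the
VC-dimension or from Rademacher averages.
\item We prove that a small cover is necessary \emph{for each distribution}. If
some method that controls false positives finds the TFIs of $\pi$ from $m$
transactions, then at nearby thresholds they have a cover of size
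$\exp(O(m^2\log n/\eps))$ (Thm.~\ref{thm:converse}). The logarithm of the cover
number thus determines the sample size up to a square, factors polynomial in
$\log n$ and $1/\eps$, and shifts of the thresholds by $O(\eps)$.
\end{itemize}

\paragraph*{Outline.}
Section~\ref{sec:prev} discusses earlier results, and Sect.~\ref{sec:prelims}
fixes the notation. In Sect.~\ref{sec:cover} we derive the structure that a small
cover imposes on a distribution. Section~\ref{sec:main} contains the algorithm and
its analysis, and Sect.~\ref{sec:lower} the lower bounds. We close with open
questions in Sect.~\ref{sec:concl}.

\section{Previous work}\label{sec:prev}

\citet{Toivonen96} analyzed the mining of a sample through Chernoff bounds and
used the negative border to check the result. \citet{RiondatoU14} bounded the
VC-dimension of itemsets by the d-index $d$, which can be as large as the length
of the transactions, and obtained the sample size $O((d+\log(1/\delta))/\eps^2)$.
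They later replaced the VC-dimension by Rademacher averages~\citep{RiondatoU15}.
\citet{LibertyMTU16} proved that a sample is an essentially optimal sketch of
itemset frequencies in the worst case.

The closest work is that of \citet{RiondatoV14}, who introduced our problem. They
mine the dataset at a raised threshold $\hat\theta$, computed from a bound on the
VC-dimension of the negative border of the TFIs. The algorithm TFP-R of
\citet{PellegrinaCVR20}, to our knowledge the most powerful published method,
computes the threshold from Monte-Carlo Rademacher averages.
Theorem~\ref{thm:threshold} applies to all of these mining methods. We keep from
\citep{RiondatoV14} the idea that false positives are controlled on the negative
border. Our final check uses a holdout set, as in \citet{Webb07}, with the
fixed-sequence rule of multiple testing~\citep{MaurerHL95} in place of a
correction for the number of tests.

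Borders were introduced by \citet{MannilaT97}. \citet{BorosGKM02} related the
sizes of the two borders of a dataset and proved that listing the positive one is
NP-hard. \citet{AfratiGM04} proposed to summarize the frequent itemsets by a few
covering sets. These works concern a given dataset. We know of no earlier sample
size bound that is logarithmic in the size of the positive border.

Closures that tolerate a few exceptions come from the work on free
sets~\citep{BoulicautBR03} and on strongly closed itemsets~\citep{BoleyHW09}.
\citet{TattiMC14} study how closedness survives subsampling. The greedy argument
of Lemma~\ref{lem:greedy} is familiar from free sets and from the container
method~\citep{KleitmanW82}. We also borrow the ideas of random
$\eps$-nets~\citep{HausslerW87} in Lemma~\ref{lem:reps}, of sample
compression~\citep{LittlestoneW86} in Lemma~\ref{lem:sound}, and the birthday
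argument of distribution testing in Thm.~\ref{thm:converse}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Itemsets mining.}
Let $\Itm$ be a set of $n$ items and $\pi$ a distribution on $2^\Itm$. Itemsets
and transactions are subsets of $\Itm$, possibly empty. An \emph{event} is a set
of transactions. The \emph{support set} of an itemset $A$ is the event
$T(A)=\{\tau\subseteq\Itm: A\subseteq\tau\}$, and its \emph{true frequency} is
$t(A)=\pi(T(A))$. We write
\[
\TFI(a)=\{A\subseteq\Itm ~:~ t(A)\ge a\}\enspace.
\]
The \emph{positive border} of $\TFI(a)$ consists of its maximal members. The
\emph{negative border} consists of the minimal itemsets outside it.

A dataset $\Ds=(\tau_1,\dots,\tau_m)$ is a sequence of independent samples from
$\pi$. For an event $F$, let $f(F)$ be the fraction of the $\tau_j$ that lie in
$F$. For an itemset $A$ we abbreviate $f(T(A))$ to $f(A)$. For a second dataset
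$\Ds'$ we write $f'$.

\paragraph{Goal.}
Fix $\theta,\eps,\delta\in(0,1)$ with $\theta+\eps\le1$. An algorithm is
\emph{$\delta$-valid} if, under every $\pi$, it reports an itemset outside
$\TFI(\theta)$ with probability at most $\delta$. A collection $\mathcal C$ is an
\emph{$\eps$-solution} if
\[
\TFI(\theta+\eps)\subseteq\mathcal C\subseteq\TFI(\theta)\enspace.
\]
We want a valid algorithm that finds an $\eps$-solution from as few transactions
as possible. Throughout,
\[
\alpha=\theta+\frac{\eps}{3},\qquad \beta=\theta+\frac{2\eps}{3},\qquad
\eta=\frac{\eps}{100},\qquad \nu=\ln(2n),\qquad \Lambda=\ln\frac{e}{\eps}\enspace.
\]
We often use that at most $(n+1)^x$ itemsets have size at most $x$.

\subsection{Deviation bounds.}
We need the Chernoff bound in the following form.

\begin{fact}\label{fact:chernoff}
If $X$ is a binomial random variable, $0<\rho\le1$ and $x>0$, then
$\Pr(|X-\mathbf EX|>\rho\,\mathbf EX+x/\rho)\le2e^{-x}$.
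\end{fact}
Indeed $\mathbf Ee^{\pm\rho(X-\mathbf EX)}\le\exp((e^{\pm\rho}-1\mp\rho)\mathbf EX)
\le\exp(\rho^2\mathbf EX)$, and Markov's inequality applies.

\begin{definition}
An event $F$ is \emph{$v$-accurate} in $\Ds$ if $\min\{f(F),\pi(F)\}\le v$ implies
$|f(F)-\pi(F)|\le\eta$.
\end{definition}

\begin{corollary}\label{cor:accurate}
For $v\ge\eta$, a fixed event fails to be $v$-accurate with probability at most
$2\exp(-m\eta^2/(8v))$.
\end{corollary}
\begin{proof}
Take $\rho=\eta/(4v)\le1/4$ and $x=\rho\eta m/2$ in Fact~\ref{fact:chernoff}.
Except with the stated probability, $|f(F)-\pi(F)|\le\rho\pi(F)+\eta/2$. If also
$\min\{f(F),\pi(F)\}\le v$, then $\pi(F)\le2v$, and so $\rho\pi(F)\le\eta/2$.
\end{proof}

\section{The cover number of the True Frequent Itemsets}\label{sec:cover}
This section concerns $\pi$ alone. We define the cover number and derive three
consequences of its being small.

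\begin{definition}
For $a\le b\le1$, the \emph{cover number} $\Cov(a,b)$ is the least size of a
collection $\M\subseteq\TFI(a)$ such that every member of $\TFI(b)$ is a subset of
a member of $\M$.
\end{definition}

Thus $\Cov(c,c)$ is the size of the positive border of $\TFI(c)$, and
$\Cov(a,b)\le\Cov(c,c)$ for every $c\in[a,b]$. In this section and the next,
$p\ge\Cov(\alpha,\beta)$, and $\M\subseteq\TFI(\alpha)$ is a fixed cover of
$\TFI(\beta)$ with $|\M|\le p$. For each $A\in\TFI(\beta)$ we fix $M(A)\in\M$ with
$A\subseteq M(A)$.

\subsection{Tolerant closures.}
\begin{definition}
Let $\mu$ be a distribution on transactions (for us, $\pi$ or $f$). The
\emph{loss} of an item $i$ on an itemset $B$ is $\mu(T(B)\setminus T(\{i\}))$. For
$\lambda>0$, the \emph{closure} $\cl_\mu(B,\lambda)$ is the set of items whose loss
on $B$ is at most $\lambda$.
\end{definition}

The closure contains $B$, and it can only grow when $B$ grows. By the union bound,
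\begin{equation}\label{eq:union}
\mu(T(B)\setminus T(J))\le\lambda|J|\qquad\text{for all }J\subseteq\cl_\mu(B,\lambda)\enspace.
\end{equation}

\begin{lemma}\label{lem:greedy}
Let $A,B$ be itemsets and $k$ a positive integer. Suppose that
$\mu(T(B)\setminus T(J))\le k\lambda$ for all $J\subseteq A$ with $|J|\le k$. Then
$A\subseteq\cl_\mu(B\cup J,\lambda)$ for some $J\subseteq A$ with $|J|<k$. In
particular, every itemset $A$ has a subset $G$ with $|G|\le1/\lambda$ and
$A\subseteq\cl_\mu(G,\lambda)$.
\end{lemma}
\begin{proof}
Start from $J=\emptyset$. While some item of $A$ has loss greater than $\lambda$
on $B\cup J$, add it to $J$. After $k$ additions we would have
$\mu(T(B)\setminus T(J))>k\lambda$, so the process stops earlier. For the last
claim take $B=\emptyset$ and $k=\lceil1/\lambda\rceil$.
\end{proof}

In general, many items of tiny loss can together bring the frequency down to zero.
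The next lemma shows that a small cover prevents this. If it is safe to add any
$O(\log p)$ items of the closure, then it is almost safe to add all of them.

\begin{lemma}\label{lem:closure}
Let $k$ be a positive integer, let $t(B)-k\lambda\ge\beta$, and let
$V=\cl_\pi(B,\lambda)$. Then
\[
\alpha-t(V)\le\frac{\ln p}{k}\,\bigl(t(B)-t(V)\bigr)\enspace.
\]
\end{lemma}
\begin{proof}
We may assume $t(V)<\alpha$. Let $F=T(B)\setminus T(V)$, so that
$\pi(F)=t(B)-t(V)>0$. Draw $k$ independent transactions from $\pi$ conditioned on
$F$. For each of them choose an item of $V$ that it lacks, and let $J$ be the set
of chosen items. By~\eqref{eq:union}, $t(B\cup J)\ge\beta$. Hence some $M\in\M$
contains $B\cup J$, and none of the $k$ transactions lies in $T(M)$.

For a fixed $M\in\M$ with $M\supseteq B$ we have $T(M)\subseteq T(B)$, so
$\pi(T(M)\cap F)\ge\alpha-t(V)$. All $k$ transactions avoid $T(M)$ with probability
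at most $\exp(-k(\alpha-t(V))/\pi(F))$. Summing over $M$ gives
$1\le p\exp(-k(\alpha-t(V))/\pi(F))$.
\end{proof}

\subsection{The two borders.}
The cover says little about $\TFI(\theta+\eps)$, whose positive border may be
exponentially large even when $p=1$. We replace that border by a small set of
representatives. Call a maximal member $A$ of $\TFI(\theta+\eps)$ \emph{tight} if
$t(A)\le\theta+2\eps$, and \emph{loose} otherwise.

\begin{lemma}\label{lem:reps}
\begin{enumerate}
\item There are at most $(n+1)^{1/\eps}$ loose itemsets, and each of them satisfies
$\cl_\pi(A,\eps)=A$.
\item Let $\lambda>0$ and $s=\lceil3\eps\nu/\lambda\rceil$. There is a collection
$\R$ of at most $2p(2/\eps)^s$ tight itemsets such that every tight itemset is
contained in $\cl_\pi(R,\lambda)$ for some $R\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A$ is loose and $i\notin A$, then $t(A\cup\{i\})<\theta+\eps<t(A)-\eps$. So
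$\cl_\pi(A,\eps)=A$. Lemma~\ref{lem:greedy} gives $G\subseteq A$ with
$|G|\le1/\eps$ and $A\subseteq\cl_\pi(G,\eps)\subseteq\cl_\pi(A,\eps)=A$. Thus $G$
determines $A$, which proves the first claim.

For the second, extend $\pi$ to a measure $\omega$ by adding a new point $*$ of
mass $\eps$. We regard $*$ as containing every item. For a tight $A$ let
\[
X(A)=\bigl(T(A)\setminus T(M(A))\bigr)\cup\{*\},\qquad\text{so that}\qquad
\eps\le\omega(X(A))\le3\eps\enspace.
\]
A \emph{signature} of $A$ is a sequence in $X(A)^s$ such that each item of
$M(A)\setminus\cl_\pi(A,\lambda)$ is missing from at least one of its terms. If $i$
is such an item, then $T(A)\setminus T(\{i\})$ is a subset of $X(A)$ of mass
greater than $\lambda$. The signatures of $A$ therefore have $\omega^s$-measure at
least
\[
\omega(X(A))^s\bigl(1-ne^{-s\lambda/(3\eps)}\bigr)\ge\eps^s/2\enspace.
\]
The total mass of $\omega^s$ is at most $2^s$.

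For each $M\in\M$ take a maximal family of tight itemsets $R$ with $M(R)=M$ no two
of which share a signature. It has at most $2(2/\eps)^s$ members. Let $\R$ be the
union of these families. Every tight $A$ shares a signature with some $R\in\R$ such
that $M(R)=M(A)$. An item of $A$ belongs to $M(R)$ and to all terms of that
signature. Hence it belongs to $\cl_\pi(R,\lambda)$.
\end{proof}

The negative border of $\TFI(\beta)$ may also be very large, but its long members
cluster around only $np$ itemsets.

\begin{lemma}\label{lem:negative}
For each $N$ in the negative border of $\TFI(\beta)$ there are $M\in\M$ and
$i\in N$ such that the itemset $N^+=M\cup\{i\}$ contains $N$ and
$t(N)-t(N^+)\le1/|N|+\eps/3$.
\end{lemma}
\begin{proof}
The set $N$ is not empty, since $t(\emptyset)=1$. The events
$T(N\setminus\{i\})\setminus T(N)$, for $i\in N$, are disjoint. So for some $i$ the
itemset $N'=N\setminus\{i\}$ has $\beta\le t(N')\le\beta+1/|N|$. Let $M=M(N')$.
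Then $T(N)\setminus T(N^+)\subseteq T(N')\setminus T(M)$, and the latter event has
probability $t(N')-t(M)\le1/|N|+\beta-\alpha$.
\end{proof}

Fix one $N^+$ for each $N$. The \emph{anchor} of $N$ is $N$ itself if
$|N|\le1/\eps$, and $N^+$ otherwise. Every itemset outside $\TFI(\beta)$ contains a
member of the negative border, so we obtain the following.

\begin{corollary}\label{cor:anchors}
There are at most $(n+1)^{1/\eps}+np$ anchors, each of true frequency less than
$\beta$. For every itemset $W$ with $t(W)<\beta$ there is an anchor $K$ with
$\pi(T(W)\setminus T(K))\le2\eps$.
\end{corollary}

\section{Finding the True Frequent Itemsets}\label{sec:main}
The idea of the algorithm is as follows. A long itemset can look frequent because
its items happen to be rarely missing in the sample. When that happens, many other
items are also rarely missing from the transactions that support it, and adding
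them all makes the frequency collapse. We therefore keep only itemsets whose
frequency survives this addition. Lemma~\ref{lem:closure} will show that enough
itemsets survive. A compression argument will show that the survivors are not
overfitted.

The input is $\theta,\eps,\delta$ and $2m$ transactions, split into datasets $\Ds$
and $\Ds'$ of size $m$. Let $r=\lceil10^9\nu\Lambda\rceil$. We have not tried to
optimize the constants.

\begin{definition}
An itemset $B$ is \emph{stable} if $V=\cl_f(B,4r/m)$ satisfies
\[
f(V)\ge\theta+\eps/4\qquad\text{and}\qquad f(B)-f(V)\le2\eps\enspace.
\]
In this case the itemset $\cl_f(B,r/m)$ is a \emph{candidate}.
\end{definition}

\paragraph{The algorithm.}
\begin{enumerate}
\item List the candidates, in any order that depends only on $\Ds$.
\item Go through the list, accepting each candidate $W$ for which
$f'(W)\ge\theta+\sqrt{\ln(1/\delta)/(2m)}$. Stop at the first candidate that fails
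this test.
\item Report the accepted candidates and, implicitly, all their subsets.
\end{enumerate}
Stability and the resulting candidate depend only on which transactions of $\Ds$
contain $B$. So it is enough to let $B$ range over the closed itemsets of frequency
at least $\theta$ in $\Ds$. These can be listed in polynomial time per
itemset~\citep{UnoAUA04}, and we spend $O(mn)$ further time on each.

For the rest of this section $C$ is a sufficiently large absolute constant.
Lemmas~\ref{lem:anchors}--\ref{lem:sound} assume that
\begin{equation}\label{eq:m}
m\ge C\left(\frac{\ln(2n)\ln(2p)\ln(e/\eps)}{\eps}+\frac{\ln(2np/\delta)}{\eps^2}\right)\enspace.
\end{equation}

\subsection{The cover and the anchors are well estimated.}
\begin{lemma}\label{lem:anchors}
With probability at least $1-\delta/3$ the following holds in both $\Ds$ and
$\Ds'$. The frequency of every $M\in\M$ is within $\eta$ of $t(M)$, and the
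frequency of every anchor $K$ is within $2\eta$ of $t(K)$.
\end{lemma}
\begin{proof}
We require, in both datasets, that $T(M)$ and $T(M\cup\{i\})$ be $1$-accurate for
all $M\in\M$ and $i\in\Itm$. We also require that $T(N)\setminus T(N^+)$ be
$(2/|N|)$-accurate for every $N$ in the negative border of $\TFI(\beta)$ with
$|N|\le1/\eps$. By Corol.~\ref{cor:accurate} and~\eqref{eq:m}, this fails with
probability at most
\[
4p(n+1)e^{-m\eta^2/8}+4\sum_{j\ge1}n^je^{-jm\eta^2/16}\le\delta/3\enspace.
\]
The first requirement settles $\M$ and all the itemsets $N^+$. If $|N|\le1/\eps$,
then $T(N)$ is the disjoint union of $T(N^+)$ and $T(N)\setminus T(N^+)$. The
latter event has probability at most $2/|N|$ by Lemma~\ref{lem:negative}. So each
of the two parts is estimated within $\eta$.
\end{proof}

\subsection{The candidates contain the itemsets to be found.}
\begin{lemma}\label{lem:complete}
With probability at least $1-\delta/3$, the conclusion of Lemma~\ref{lem:anchors}
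implies that every member of $\TFI(\theta+\eps)$ is a subset of a candidate.
\end{lemma}
\begin{proof}
Let $k=\lceil2\eta m/r\rceil$ and $\lambda=\eta/k$. By~\eqref{eq:m},
\[
r/m\le\eta,\qquad 2\eta\le kr/m\le3\eta,\qquad k\ge\max\{2,200\ln p\}\enspace.
\]
Take $\R$ from Lemma~\ref{lem:reps}, where now
$s=\lceil300k\nu\rceil\le301k\nu$. Consider the following events, none of which
depends on the data:
\begin{itemize}
\item $T(A)\setminus T(\{i\})$, for $A$ loose and $i\notin A$;
\item $T(R)\setminus T(M(R))$, $\;T(R)\setminus T(J)$, and
$T(R)\setminus T(\cl_\pi(R\cup J,15\lambda))$, for $R\in\R$ and $|J|\le2k$.
\end{itemize}
Their number is at most $n(n+1)^{1/\eps}+6p\,e^{303k\nu\Lambda}$, and
$303k\nu\Lambda\le10^{-8}\eps m$ by the choice of $r$. Each fails to be
$2\eps$-accurate in $\Ds$ with probability at most $2\exp(-\eps m/160000)$.
By~\eqref{eq:m}, all are $2\eps$-accurate with probability at least $1-\delta/3$.
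Assume this and the conclusion of Lemma~\ref{lem:anchors}. It suffices to treat a
maximal member $A$ of $\TFI(\theta+\eps)$.

Suppose that $A$ is loose. Every item outside $A$ has true loss greater than $\eps$
on $A$. By accuracy, its loss in $\Ds$ is greater than $4\eta\ge4r/m$. So
$\cl_f(A,4r/m)=A$. Also $f(A)\ge f(M(A))\ge\alpha-\eta\ge\theta+\eps/4$. Hence $A$
is stable and is itself a candidate.

Suppose now that $A$ is tight, and take $R\in\R$ with
$A\subseteq\cl_\pi(R,\lambda)$. For $J\subseteq A$ with $|J|\le k$ we have
$\pi(T(R)\setminus T(J))\le\eta$ by~\eqref{eq:union}, and hence
$f(T(R)\setminus T(J))\le2\eta\le kr/m$. Lemma~\ref{lem:greedy}, applied to $f$,
gives $J_0\subseteq A$ with $|J_0|<k$ such that $B=R\cup J_0$ satisfies
\[
A\subseteq\cl_f(B,r/m)\qquad\text{and}\qquad f(R)-f(B)\le2\eta\enspace.
\]
It remains to show that $B$ is stable. Let $V=\cl_f(B,4r/m)$.

We first enclose $V$ in a closure taken with respect to $\pi$. For $J\subseteq V$
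with $|J|\le k$, \eqref{eq:union} gives
$f(R)-f(B\cup J)\le2\eta+4kr/m\le14\eta$. The accuracy of
$T(R)\setminus T(J_0\cup J)$ yields
\begin{equation}\label{eq:fifteen}
t(B)-t(B\cup J)\le t(R)-t(B\cup J)\le15\eta=15k\lambda\enspace.
\end{equation}
Lemma~\ref{lem:greedy}, applied to $\pi$, gives $J_1\subseteq V$ with $|J_1|<k$
such that $V\subseteq V^*:=\cl_\pi(B\cup J_1,15\lambda)$.

By~\eqref{eq:fifteen}, $t(B\cup J_1)-15k\lambda\ge t(R)-30\eta\ge\beta$, so
Lemma~\ref{lem:closure} applies to $V^*$. Put $y=\alpha-t(V^*)$. Since
$t(B\cup J_1)\le t(R)\le\alpha+5\eps/3$, the lemma gives $y\le(y+5\eps/3)/200$, and
so $y\le\eta$. Thus $t(R)-t(V^*)\le168\eta$. The event $T(R)\setminus T(V^*)$ is on
our list, and therefore
\[
f(B)-f(V)\le f(R)-f(V^*)\le t(R)-t(V^*)+\eta\le2\eps\enspace.
\]
Finally, $T(M(R))$ and $T(R)\setminus T(M(R))$ are both estimated within $\eta$,
the latter because its probability is at most $5\eps/3$. So $f(R)\ge t(R)-2\eta$,
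and
\[
f(V)\ge f(V^*)\ge f(R)-t(R)+t(V^*)-\eta\ge\alpha-4\eta\ge\theta+\eps/4\enspace.\qedhere
\]
\end{proof}

\subsection{The candidates are not overfitted.}
A stable itemset can be recovered approximately from a random subsample of its
supporting transactions. Describing that subsample outright would cost too much. We
describe only how it differs from the support set of an anchor. The size $u$ of
this difference is not known beforehand, but the deviation bound will give an
inequality for $u$ that forces $u=O(\eps)$.

\begin{lemma}\label{lem:sound}
With probability at least $1-\delta/3$, the conclusion of Lemma~\ref{lem:anchors}
implies that $f'(W)\ge\theta+9\eta$ for every candidate $W$.
\end{lemma}
\begin{proof}
Let $\rho=10^{-3}$ and $q=\rho^2/(10\Lambda)$, so that $qr\ge100\nu$. Let $I$ be a
random subset of $\{1,\dots,m\}$, independent of the data, that contains each index
independently with probability $q$. For an event $F$ let
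$g(F)=|\{j\notin I:\tau_j\in F\}|/m$.

\emph{Step 1: deviations for compressed itemsets.}
Fix an anchor $K$ and write $E=T(K)$. For $Q\subseteq I$ let
$S_Q=\{j\in I:\tau_j\in E\}\mathbin{\triangle}Q$. Let $H_Q$ be the set of items
that are missing from at most $2qr$ of the transactions $\tau_j$ with $j\in S_Q$.
Put
\[
F_Q^+=T(H_Q)\setminus E,\qquad F_Q^-=E\setminus T(H_Q),\qquad
x_Q=\rho^2\eps m+|Q|\ln(1/\eps)+\eps|I|\enspace.
\]
Let $\mathsf G_K$ be the statement that either $|I|>10qm$, or for all
$Q\subseteq I$ and $F\in\{F_Q^+,F_Q^-\}$,
\begin{equation}\label{eq:dev}
\max\{|g(F)-\pi(F)|,\;|f'(F)-\pi(F)|\}\le2\rho\,\pi(F)+\frac{x_Q}{\rho m}\enspace.
\end{equation}
Condition on $I$, with $|I|\le10qm\le\rho m$, and on the $\tau_j$ with $j\in I$.
This fixes all the $F_Q^\pm$. The variables $mg(F)$ and $mf'(F)$ are then binomial,
and the mean of $g(F)$ is within $\rho\pi(F)$ of $\pi(F)$. By
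Fact~\ref{fact:chernoff}, $\mathsf G_K$ fails with probability at most
\[
8\sum_{Q\subseteq I}e^{-x_Q}=8e^{-\rho^2\eps m}(1+\eps)^{|I|}e^{-\eps|I|}\le8e^{-\rho^2\eps m}\enspace.
\]
By Markov's inequality, $\Pr(\mathsf G_K\mid\Ds,\Ds')\ge1/2$ except with
probability $16e^{-\rho^2\eps m}$. By Corol.~\ref{cor:anchors} and~\eqref{eq:m},
with probability at least $1-\delta/3$ this holds for all anchors at once. Fix
datasets for which it does, and for which the conclusion of
Lemma~\ref{lem:anchors} holds.

\emph{Step 2: compressing a candidate.}
Let $B$ be stable, $W=\cl_f(B,r/m)$ and $V=\cl_f(B,4r/m)$. If $t(W)\ge\beta$, then
$f'(W)\ge f'(M(W))\ge\alpha-\eta$ and we are done. Otherwise
Corol.~\ref{cor:anchors} gives an anchor $K$ such that $E=T(K)$ satisfies
\[
\pi(T(W)\setminus E)\le2\eps\qquad\text{and}\qquad f(E)\le\beta+2\eta\le\theta+\eps\enspace.
\]
Let $u=f(T(B)\mathbin{\triangle}E)$ and
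$Q=\{j\in I:\tau_j\in T(B)\mathbin{\triangle}E\}$. Then
$S_Q=\{j\in I:B\subseteq\tau_j\}$. Only $I$ is random now, and each of the
following holds with probability at least $0.9$:
\[
\text{(a) }|I|\le10qm,\qquad\text{(b) }|Q|\le10qum,\qquad\text{(c) }W\subseteq H_Q\subseteq V\enspace.
\]
For (a) and (b) this is Markov's inequality. For (c), the number of $j\in S_Q$ with
$i\notin\tau_j$ is binomial. Its mean is at most $qr$ if $i\in W$, and greater than
$4qr$ if $i\notin V$. Apply Fact~\ref{fact:chernoff} with $x=qr/4$, and with its
parameter $\rho$ set to $1/2$ and $1/4$ respectively. It shows that (c) fails with
probability at most $2ne^{-qr/4}\le0.1$.

Hence some $I$ satisfies (a), (b), (c) and $\mathsf G_K$. Fix it, and write $H$ and
$F^\pm$ for $H_Q$ and $F_Q^\pm$. Then~\eqref{eq:dev} holds, and by (a) and (b),
\[
x_Q/(\rho m)\le\rho(u+2\eps)\enspace.
\]

\emph{Step 3: bounding $u$.}
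Since $W\subseteq H$, we have $\pi(F^+)\le2\eps$. Since
$F^+\subseteq T(B)\setminus E$, at most $|Q|\le\rho um$ indices $j\in I$ have
$\tau_j\in F^+$. So~\eqref{eq:dev} gives
\begin{equation}\label{eq:plus}
f(F^+)\le g(F^+)+\rho u\le\pi(F^+)+\rho(2u+6\eps)\enspace.
\end{equation}
Stability and $H\subseteq V$ give $f(T(B)\setminus T(H))\le2\eps$ and
$f(B)\ge\theta$. Therefore
\[
u=2f(T(B)\setminus E)+f(E)-f(B)\le2\bigl(f(F^+)+2\eps\bigr)+\eps\le9\eps+\rho(4u+12\eps)\enspace.
\]
It follows that $u\le10\eps$, and so $x_Q/(\rho m)\le12\rho\eps$.

\emph{Step 4: comparing the two datasets.}
By~\eqref{eq:dev} and~\eqref{eq:plus},
\[
f'(F^+)\ge\pi(F^+)-16\rho\eps\ge f(F^+)-42\rho\eps\enspace.
\]
Next, $F^-\subseteq(E\setminus T(B))\cup(T(B)\setminus T(H))$, so
$g(F^-)\le f(F^-)\le12\eps$. Then~\eqref{eq:dev} implies $\pi(F^-)\le13\eps$. The
right side of~\eqref{eq:dev} is thus at most $38\rho\eps$ for $F^-$, and
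\[
f'(F^-)\le g(F^-)+76\rho\eps\le f(F^-)+76\rho\eps\enspace.
\]
Lemma~\ref{lem:anchors} gives $f'(E)\ge f(E)-4\eta$. We have
$f(H)=f(E)+f(F^+)-f(F^-)$, and likewise for $f'$. Since $118\rho\eps\le12\eta$, we
conclude that
\[
f'(W)\ge f'(H)\ge f(H)-16\eta\ge f(V)-16\eta\ge\theta+9\eta\enspace.\qedhere
\]
\end{proof}

\subsection{The guarantee.}
\begin{theorem}\label{thm:main}
The algorithm is $\delta$-valid for every $m$. If
$\Cov(\theta+\eps/3,\theta+2\eps/3)\le p$ and $m$ satisfies~\eqref{eq:m}, then with
probability at least $1-\delta$ it reports all of $\TFI(\theta+\eps)$. In
particular, this holds when $p$ is the number of maximal itemsets in
$\TFI(\theta+\eps/2)$.
\end{theorem}
\begin{proof}
Condition on $\Ds$, and let $W$ be the first candidate in the list with
$t(W)<\theta$. If there is none, no false positive is reported. Otherwise a false
positive is reported only if $W$ passes the test. Since $\Ds'$ is independent of
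$\Ds$, Hoeffding's inequality bounds the probability of this by $\delta$.

Now assume~\eqref{eq:m}. With probability at least $1-\delta$ the conclusions of
Lemmas~\ref{lem:anchors}--\ref{lem:sound} all hold. Since
$\sqrt{\ln(1/\delta)/(2m)}\le9\eta$, every candidate is then accepted, and every
member of $\TFI(\theta+\eps)$ is a subset of a candidate.
\end{proof}

\paragraph{Running without $\eps$.}
One can run the algorithm with $\eps_j=(3/4)^j$ and $\delta_j=\delta/(j(j+1))$, for
all $j\ge1$ with $1/m\le\eps_j\le1-\theta$, and report the union of the outputs.
This is $\delta$-valid. For any $\eps$ there is a $j$ with
$3\eps/4\le\eps_j\le\eps$, and then $\eps_j/3\le\eps/2\le2\eps_j/3$. So the last
statement of Thm.~\ref{thm:main} holds for each $\eps$, with $\delta/\Lambda^2$ in
place of $\delta$ in~\eqref{eq:m} and a larger $C$.

\paragraph{Exploiting short transactions.}
Suppose that $\pi$ generates only transactions of at most $\ell$ items. Use a third
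dataset of size $m$ to discard the items of frequency below $\theta$. At most
$\ell/\theta$ items remain. At most $\ell/\theta$ items have true frequency at
least $\theta+\eps$, and each is discarded with probability at most
$e^{-2m\eps^2}$. Discarding items does not increase the cover number. So $n$ may be
replaced by $\ell/\theta$ in~\eqref{eq:m}, at the price of a further probability
$\delta$ of missing an itemset. For a given $p$ the sample size is then logarithmic
in $\ell$, whereas the VC-dimension bound is linear in $\ell$.

\section{Lower bounds}\label{sec:lower}
We now compare Thm.~\ref{thm:main} with what other methods can achieve. In this
section $m$ is the total number of transactions, and algorithms may be randomized.

\subsection{Optimality of the sample size.}
\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds. Let
$\theta=1/2$, $\eps\le1/16$, $p\ge1$ and $n\ge\max\{n_0,(\log_2p)^2\}$. Suppose that
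an algorithm outputs an $\eps$-solution with probability at least $2/3$ whenever
$\Cov(\theta+\eps/3,\theta+2\eps/3)\le p$. Then
\[
m\ge c\left(\frac{\ln n\,\ln(2p)}{\eps}+\frac{\ln(np)}{\eps^2}\right)\enspace.
\]
If success is required only when $\TFI(\theta+\eps/2)$ has at most $p$ maximal
members, the same bound holds with the first term divided by $\ln\ln(16p)$.
\end{theorem}
\begin{proof}
We construct distributions $\pi_0,\pi_1,\dots,\pi_L$ and itemsets $A_1,\dots,A_L$
with the following properties. Under $\pi_a$, for $a\ge1$, the itemset $A_a$ has
true frequency at least $\theta+\eps$, and every other $A_b$ has true frequency
below $\theta$. Moreover $\mathrm{KL}(\pi_a\|\pi_0)\le\kappa$. An $\eps$-solution
then identifies $a$. For uniform $a$, the mutual information between $a$ and the
dataset is at most $m\kappa$. So Fano's inequality~\citep{CoverT06} gives
\begin{equation}\label{eq:fano}
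m\kappa\ge\tfrac23\ln L-\ln2\enspace.
\end{equation}
Items that a construction does not use never appear.

\emph{The term $\ln n/\eps^2$.}
Under $\pi_0$ the items appear independently with probability $1/2-\eps$. Under
$\pi_a$ the probability of item $a$ is raised to $1/2+\eps$. Then $A_a=\{a\}$ is
the only maximal member of $\TFI(\theta+\eps/2)$, and we can take $L=n$ and
$\kappa=16\eps^2$. This proves the theorem when $p$ is bounded by a constant, so
from now on we assume that $p$ is large.

\emph{The term $\ln p/\eps^2$.}
Let $d=\lfloor(\log_2p)/2\rfloor$. We use the $2d$ items $(j,b)$ with $1\le j\le d$
and $b\in\{0,1\}$, so there are at most $4^d\le p$ TFIs. For $\sigma\in\{0,1\}^d$,
the distribution $\pi_\sigma$ gives mass $(1/2+\eps)/d$ to each transaction lacking
only an item $(j,1-\sigma_j)$. It gives mass $(1/2-7\eps)/d$ to each transaction
lacking only an item $(j,\sigma_j)$, and mass $6\eps$ to the empty transaction. In
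$\pi_0$ both of the first two masses are $(1/2-3\eps)/d$. Bounding the divergence
by the $\chi^2$-divergence, we can take $\kappa=128\eps^2$.

Let $A_v=\{(j,v_j):1\le j\le d\}$. Under $\pi_\sigma$ its true frequency is
$1/2+\eps-8\eps\,\mathrm{dist}(v,\sigma)/d$, where $\mathrm{dist}$ is the Hamming
distance. A ball of radius $d/4$ holds at most a fraction $e^{-d/8}$ of
$\{0,1\}^d$. So a greedy choice gives $L\ge e^{d/8}$ vectors at pairwise distance
at least $d/4$, and~\eqref{eq:fano} gives $m=\Omega(d/\eps^2)$.

\emph{The term $\ln n\ln p/\eps$.}
Take $k=\lfloor\log_2p\rfloor$ groups of $h=\lfloor n/k\rfloor\ge\sqrt n/2$ items,
and let $0<\zeta\le1/3$. A vector $\sigma\in\{1,\dots,h\}^k$ marks one item of each
group as \emph{special}. The other items are \emph{ordinary}. A transaction from
$\pi_\sigma$ is empty with probability $1/2-\eps$, and contains all $kh$ items with
probability $1/2-3\eps$. With the remaining probability $4\eps$ we start from all
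$kh$ items, choose a group uniformly, and delete each of its ordinary items
independently with probability $1-\zeta$. In $\pi_0$ all items are ordinary. By
convexity of the divergence, we can take $\kappa=4\eps\ln(1/\zeta)$.

A nonempty set $A$ of these items, with $a_j$ ordinary items in group $j$, has
\[
t(A)=\frac12+\eps-\frac{4\eps}{k}\sum_{j=1}^k(1-\zeta^{a_j})\enspace.
\]
Let $A_v$ be the set of items marked by $v$. Under $\pi_\sigma$ we have
$t(A_\sigma)=1/2+\eps$, and $t(A_v)<1/2$ whenever $\mathrm{dist}(v,\sigma)\ge k/2$.
A ball of radius $k/2$ holds at most $2^kh^{k/2}$ vectors, so we can take
$L\ge(h/4)^{k/2}$. Now~\eqref{eq:fano} gives
\[
m=\Omega\left(\frac{k\ln n}{\eps\ln(1/\zeta)}\right)\enspace.
\]

It remains to choose $\zeta$. For an itemset $A$ let $U=\{j:a_j>0\}$, and let
$M_U\supseteq A$ consist of the special items and the groups in $U$. There are at
most $2^k\le p$ itemsets $M_U$, and $t(M_U)\ge1/2+\eps/2$ whenever $|U|\le k/8$.
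\begin{itemize}
\item Let $\zeta=1/3$. If $t(A)\ge1/2+2\eps/3$, then $\frac23|U|\le k/12$, that is,
$|U|\le k/8$. So the cover number is at most $p$.
\item Let $\zeta=1/(16k)$. If $t(A)\ge1/2+\eps/2$, then $|U|-1/16\le k/8$, and so
$|U|\le k/8$ because $|U|$ and $k$ are integers. Hence $\TFI(\theta+\eps/2)$ has at
most $p$ maximal members.\qedhere
\end{itemize}
\end{proof}

The bound~\eqref{eq:m} and the first bound of Thm.~\ref{thm:lower} agree up to
constants when $\delta$ and $\eps$ are fixed. They also agree when $\delta$ is
fixed and $\eps\Lambda\le1/w$, where $w=1+\min\{\ln(2n),\ln(2p)\}$. In between, the
inequality $\Lambda\le\ln(ew)+1/(w\eps)$ shows that they differ by a factor
$O(\ln(ew))$, which is $O(\log\log n)$.

\subsection{Frequency thresholds.}\label{sec:thresholds}
\begin{theorem}\label{thm:threshold}
Let $\theta=1/2$, $\eps\le1/16$ and $n\ge8$. There is a distribution for which
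$\TFI(\theta+\eps/2)$ has a single maximal member and the following holds. If
$m\le n/(100\eps)$, then with probability at least $1/2$ some member of
$\TFI(\theta+\eps)$ and some itemset outside $\TFI(\theta)$ are contained in
exactly the same transactions of the dataset. In that case there is no $\hat\theta$
for which $\{A:f(A)\ge\hat\theta\}$ is an $\eps$-solution.
\end{theorem}
\begin{proof}
Let $Y$ and $Z$ be disjoint sets of $h=\lfloor n/2\rfloor$ items, and let
$\theta^*=\theta+\eps/2$. A transaction is of one of four types:
\begin{enumerate}
\item $Y\cup Z$, with probability $\theta^*-2\eps$;
\item $Y\cup Z$ minus one uniformly chosen item of $Z$, with probability $2\eps$;
\item $Y$ minus one uniformly chosen item, with probability $2\eps$;
\item empty, with the remaining probability.
\end{enumerate}
Then $t(Y)=\theta^*$, and every item of $Z$ has true frequency below $\theta^*$. So
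$Y$ is the only maximal member of $\TFI(\theta^*)$.

By Markov's inequality, with probability at least $1-16\eps m/h\ge1/2$ at most
$h/4$ transactions are of type 2 or 3. Assume this. Let $Y'$ consist of one fixed
item of $Y$ and of the items deleted from the transactions of type 3. Let $Z'$
consist of the items of $Z$ deleted from no transaction of type 2. Both $Y'$ and
$Z'$ are contained in precisely the transactions of types 1 and 2. Since
$|Y'|\le h/2\le|Z'|$, we have $t(Y')\ge\theta^*+\eps>\theta+\eps$ and
$t(Z')\le\theta^*-\eps<\theta$.
\end{proof}

On this distribution the algorithm of Sect.~\ref{sec:main} needs only
$O(\log(n/\delta)/\eps^2)$ transactions. The theorem also rules out every method
that reports the subsets of some closed itemsets of the dataset, since a closed
itemset that contains $Y'$ contains $Z'$.

\subsection{Necessity of a small cover.}
Theorem~\ref{thm:lower} concerns the worst distribution with a given cover number.
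The next result holds for each distribution, and even for an algorithm designed for
that distribution.

\begin{theorem}\label{thm:converse}
Suppose that a $(1/3)$-valid algorithm, given $m\ge1$ transactions from $\pi$,
reports all of $\TFI(\theta+\eps)$ with probability at least $2/3$. Then for every
$\gamma>0$ with $\theta+\eps+\gamma\le1$,
\[
\ln\Cov(\theta,\theta+\eps+\gamma)\le\frac{2m^2}{\gamma}\ln(n+1)\enspace.
\]
\end{theorem}
\begin{proof}
Here $t$ and $\TFI$ always refer to $\pi$. Let $h=2m^2$ and $\lambda=\gamma/h$. By
Lemma~\ref{lem:greedy}, $\TFI(\theta+\eps+\gamma)$ is covered by the itemsets
$V=\cl_\pi(G,\lambda)$ with $|G|\le1/\lambda$ and $t(G)\ge\theta+\eps+\gamma$. There
are at most $(n+1)^{1/\lambda}$ of them, so it suffices to show that each has
$t(V)\ge\theta$.

Suppose that $t(V)<\theta$, and let $F=T(G)\setminus T(V)$. Draw
$\sigma_1,\dots,\sigma_h$ independently from $\pi$ conditioned on $F$. Let $\pi'$
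agree with $\pi$ outside $F$, and let it divide the mass $\pi(F)$ equally among
$\sigma_1,\dots,\sigma_h$. Form $A$ by adding to $G$, for each $j$, an item of $V$
that $\sigma_j$ lacks. By~\eqref{eq:union}, $A\in\TFI(\theta+\eps)$. On the other
hand $T(A)\subseteq T(V)\cup F$ and no $\sigma_j$ contains $A$, so
$\pi'(T(A))\le t(V)<\theta$. By validity, for every choice of the $\sigma_j$, the
algorithm run on $\pi'$ reports all of $\TFI(\theta+\eps)$ with probability at most
$1/3$.

A dataset from $\pi'$ can be generated as follows. Draw $m$ transactions from
$\pi$, and give each an independent uniform label $j\in\{1,\dots,h\}$. Replace each
transaction that lies in $F$ by the $\sigma_j$ given by its label. The labels are
distinct with probability at least $1-m^2/(2h)=3/4$. Conditioned on this, and
averaged over the $\sigma_j$, the dataset consists of $m$ independent samples from
$\pi$. So on average the algorithm reports all of $\TFI(\theta+\eps)$ with
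probability at least $\frac34\cdot\frac23>\frac13$, a contradiction.
\end{proof}

Taking $\gamma=\eps$ and applying Thm.~\ref{thm:main}, we see that one algorithm
competes with all valid algorithms on all distributions.

\begin{corollary}
Under the hypothesis of Thm.~\ref{thm:converse}, let $2\eps<\theta\le1-4\eps$. Run
the algorithm of Sect.~\ref{sec:main} with threshold $\theta-2\eps$, margin $6\eps$
and $\delta=1/6$. Then $O(m^2\ln^2(2n)/\eps^3)$ transactions from $\pi$ suffice for
its output $\mathcal C$ to satisfy
$\TFI(\theta+4\eps)\subseteq\mathcal C\subseteq\TFI(\theta-2\eps)$ with probability
at least $2/3$.
\end{corollary}

The exponent $2$ in Thm.~\ref{thm:converse} cannot be lowered. Let $n$ be a
multiple of $4$, let $\pi$ delete one uniformly chosen item from $\Itm$, and take
$\theta=1/2$ and $\eps=\gamma=1/8$. With $O(\sqrt n)$ samples and error probability
at most $1/3$, one can distinguish a known distribution on $n$ points from every
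distribution at total variation distance more than $1/8$ from
it~\citep{ValiantV17}. Reporting the collection $\TFI(5/8)$ of $\pi$ when this test
accepts, and nothing otherwise, is $(1/3)$-valid. Yet
$\Cov(1/2,3/4)\ge2^{n/4}$, because an itemset of size at most $n/2$ contains at
most a fraction $2^{-n/4}$ of the itemsets of size $n/4$.

\section{Conclusions}\label{sec:concl}
The number of transactions needed to find the True Frequent Itemsets without false
positives is governed by the logarithm of the number of itemsets needed to cover
them. It can be exponentially smaller than the number needed by the best frequency
threshold. The gain comes from a simple filter on the closed frequent itemsets of
the sample, followed by a holdout test.

Several questions remain. We do not know whether the factor $\ln(e/\eps)$
in~\eqref{eq:m} is necessary, or whether the factor $\ln\ln(16p)$ in
Thm.~\ref{thm:lower} can be removed. Our bounds do not improve for small $\theta$,
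as one would expect them to. Finally, the constants in our analysis are far too
large for practical use, and we have run no experiments. Validity holds for every
value of $r$, so smaller values can be used safely, and their power on real data
deserves study.

\end{document}
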